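# The size of reductions from Ising spins to matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Law showed that a draw from the subgraphs world of the Ising model can be read off the edges of a random matching in a graph of linear size. This paper asks whether the spins themselves can be obtained in this way. In the reductions considered, each spin is assigned its own set of edges in a weighted graph, and is up when a random perfect matching uses one of them. For maximum degree $\Delta$ and couplings at most $(6\Delta)^{-4}$, an exact reduction of linear size exists. For bounded degree expanders on $n$ nodes with couplings above a constant, every such reduction needs $e^{\Omega(n)}$ nodes, even if each probability may be wrong by a factor of $e^n$. As a consequence, the independence polynomial of some bipartite graphs of maximum degree 3 is not a monotone projection of any hafnian or permanent of subexponential size.

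## 1 Introduction

Random matchings are among the best understood high dimensional distributions. Canonical paths give efficient samplers for matchings [12] and for perfect matchings in bipartite graphs [14]. A recent preprint gives a fully polynomial randomized approximation scheme (fpras) for perfect matchings in all graphs [21]. It is therefore useful to know which other distributions are marginals of these.

Huber and Law [11] showed that the subgraphs world of the Ising model is one. They add nodes and edges to the graph, draw a matching, and keep the state of some of its edges. They also note that the model has three formulations, using spins, subgraphs and random clusters. Their reduction treats only the subgraphs.

Can the spins be read off a matching in the same way? A positive answer would have strong consequences. Changing the weight of the edge that carries a spin changes the magnetic field at that spin, in either direction. Approximating the Ising partition function with fields of mixed sign is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs [8]. No fpras is known for #BIS, although Liu and Yin [18] recently gave an algorithm running in time $\exp(\tilde O(n^{1/3}))$.

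The answer depends on the temperature. For reductions that read each spin from its own set of edges (Section 3), we show

- At high temperature, the spins world on a bounded degree graph has an exact reduction of linear size, with one edge for each spin.
- Below a constant temperature, the spins world on a bounded degree expander with $n$ nodes needs size $e^{\Theta(n)}$.
- On the $g\times g$ lattice with couplings at least a large constant times $g^3$, the size needed is $e^{\Theta(g)}$.
- A family of graphs has reductions of quasipolynomial size for all couplings if and only if its treewidth is polylogarithmic.

The lower bounds are unconditional. The graph carrying the matchings may be nonbipartite, may have arbitrary positive weights, and need not be built from local gadgets.

Section 2 describes the models and earlier work. Section 3 defines the reductions. Section 4 gives the reduction at high temperature, and Section 5 proves the lower bound. Section 6 applies the bound to expanders, independent sets, lattices and treewidth. The appendix contains a percolation estimate.

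## 2 The models

Each model is given by a weight function, and its distribution is proportional to that weight.

**The spins world.** Let $G=(V,E)$ have $n$ nodes, couplings $\beta(e)\ge0$ and fields $\nu(i)>0$. A configuration is the set $x\subseteq V$ of nodes whose spin is up. Let $\operatorname{cut}(x)$ be the sum of $\beta(e)$ over the edges with exactly one end in $x$. Then
$$w_{\rm spins}(x)=e^{-\operatorname{cut}(x)}\prod_{i\in x}\nu(i),$$
and $\pi_{\rm spins}$ is the corresponding distribution. Large couplings mean low temperature.

**Perfect matchings.** Let $H$ be a simple graph with $N$ nodes and edge weights $\lambda(e)>0$. The weight $\lambda(M)$ of a matching $M$ is the product of its edge weights. The total weight $Z$ of the perfect matchings is the hafnian of the weight matrix. Nodes that a matching leaves uncovered are called *holes*.

### 2.1 Earlier impossibility results

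McQuillan [19] showed that any constraint realized by a matching gadget is *windable*. Equality of three bits is not windable, so a spin cannot simply be replaced by a gadget that copies it to its neighbors. This leaves open all other constructions, and Sections 3 and 4 show that others exist.

Grochow [10] proved exponential lower bounds for monotone projections of the permanent, which correspond to reductions with $H$ bipartite. His method requires the convex hull of the target's support to have no small linear programming description. Fiorini and Pashkovich [6] proved lower bounds for polytopes that are projections of uncapacitated flows. Both approaches see only the support, and for the spins world the support is the whole cube $\{0,1\}^V$. Moreover, the perfect matching polytope of a general graph has no small description itself [22].

The proof below uses the weights and not just the support. We know of no earlier superpolynomial lower bound for the spins world, even with $H$ bipartite.

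## 3 Reductions by marking edges

A *reduction* consists of a weighted graph $H$ that has a perfect matching, together with disjoint edge sets $F_i$, $i\in V$, such that no perfect matching uses two edges of the same $F_i$. Edges in these sets are *marked*. The *label* of a set of edges is the set of $i$ for which it meets $F_i$. The *size* of the reduction is $N$.

Let $X$ be the label of a random perfect matching of $H$. The reduction is *exact* if $X\sim\pi_{\rm spins}$. It is *coarse* if
$$e^{-n}\le \frac{\mathbb P(X=x)}{\pi_{\rm spins}(x)}\le e^{n}\qquad\text{for all }x\subseteq V.$$
Exact reductions are coarse. The general form of reduction in [11, Section 3] is the exact case with a single edge in each $F_i$.

Some restriction on how $X$ is computed is unavoidable. In zero field, spins can be generated from a subgraphs draw by adding random edges and coloring the resulting clusters [4, 9]. Postprocessing of that kind is not covered here, and neither are sums of edges modulo 2 or approximation in total variation.

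**Reduction of matchings to perfect matchings.** It makes no difference whether some nodes are allowed to be holes. Call such nodes *free*. The next lemma uses the triangles of Fisher [7].

**Lemma 1.** *Let $H$ have $N$ nodes, of which $m\ge1$ are free. Adding at most $3m+1$ nodes and $5m$ edges of weight 1 gives a graph in which every matching of $H$ that covers the nodes that are not free extends to exactly one perfect matching. All perfect matchings arise in this way.*

*Proof.* For each free node add a triangle, and join its first corner to that node. Join the third corner of each triangle to the second corner of the next. If $N+3m$ is odd, join the third corner of the last triangle to a new node of degree 1.

Each hole must be matched to its triangle. A triangle can be completed, in exactly one way, if and only if an odd number of its corners are covered from outside. So the edges between triangles are determined one after another. The last triangle can also be completed, because the total number of nodes is even. ∎

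In particular, all lower bounds below hold for the monomer-dimer model, with $N$ replaced by $4N+1$.

**Reduction by transfer matrices.** A reduction always exists if size is no concern. The pathwidth of $G$ equals the least $w$ for which the nodes can be numbered so that, for every $j$, at most $w$ nodes of $\{1,\dots,j\}$ have a neighbor beyond $j$ [16].

**Lemma 2.** *If $G$ has pathwidth $w$, then for all couplings and fields there is an exact reduction of size at most $n2^{w+2}+2$.*

*Proof.* Build a layered directed graph, with a source in layer 0. Layer $j$ has a state for each assignment of spins to node $j$ and to those earlier nodes with a neighbor beyond $j$. Each state of layer $j-1$ has two arcs into layer $j$, one for each value of spin $j$. An arc carries the factors of $w_{\rm spins}$ that involve node $j$ and no later node. It belongs to $F_j$ if spin $j$ is up. Join layer $n$ to a sink by arcs of weight 1. Paths from source to sink now correspond to configurations, with the correct weights.

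Split every state except the source and sink into an incoming and an outgoing copy, joined by an edge of weight 1. Since there are no directed cycles, perfect matchings correspond to these paths. ∎

## 4 Reduction of spins to perfect matchings at high temperature

A spin cannot be copied exactly, but it can be passed along a chain of gadgets that each add a little noise. When the couplings are weak, the gadgets can be tuned so that the noise cancels.

The gadget is the complete graph on four nodes, as in [11], with different weights. Related gadgets appear in [2, 19]. One node is free, and each of the other three has one outer edge. For $k=1,2,3$, give weight $t_k$ to the edge from the free node to the $k$th of these nodes, and also to the opposite edge. Require $t_1^2+t_2^2+t_3^2=1$.

Say an edge has state $+1$ if it is in the matching and $-1$ otherwise. If all three outer edges are used, the gadget contributes 1. If none is used, it contributes $t_1^2+t_2^2+t_3^2=1$. If the $k$th outer edge differs in state from the other two, it contributes $t_k$.

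**Theorem 1.** *Suppose $G$ has maximum degree at most $\Delta$ and $\beta(e)\le(6\Delta)^{-4}$ for every edge. Then for any fields there is an exact reduction of size at most $14\#E+8\#V+1$ in which each $F_i$ is a single edge.*

*Proof.* Discard edges with coupling 0. Write spins as $\sigma=\pm1$ and set $\rho(e)=\sqrt{\tanh(\beta(e)/2)}\le(6\Delta)^{-2}$. The factor of $w_{\rm spins}$ for $e=\{i,j\}$ is proportional to
$$\sum_{\xi=\pm1}(1+\rho(e)\sigma_i\xi)(1+\rho(e)\sigma_j\xi).\tag{1}$$

First consider a single gadget. Given $r\in[1/2,1]$ and $0<\rho\le(6\Delta)^{-2}$, and a number $J\in(0,1)$ to be chosen, set
$$r'=Jr,\qquad A=\rho/r,\qquad B=\rho r',\qquad \tau(s,\xi,s')=1+As\xi+B\xi s'+Jss'.$$
Then $0<B\le A\le1/18$, and expanding both sides gives
$$\sum_{s=\pm1}(1+r\sigma s)\,\tau(s,\xi,s')=2(1+\rho\sigma\xi)(1+r'\sigma s').\tag{2}$$

The function $\tau$ equals $1+A+B+J$ when its arguments agree. When the first, second or third argument differs from the others, it equals $1-A+B-J$, $\;1-A-B+J$ or $1+A-B-J$ respectively. These values are positive if $J<1-A$. So a gadget realizes a multiple of $\tau$ provided the squares of the last three values sum to the square of the first. That condition simplifies to
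$$(1-J)^2+(A-B)^2=2(A+B)(1+J).$$
At $J=1-A$, the left side is at most $2A^2$ and the right side is at least $2A$. At $J=1-3\sqrt A$, the left side is at least $9A$ and the right side is at most $8A$. Hence there is a solution strictly between these values. For it,
$$r-r'<3r\sqrt A\le3\sqrt\rho\le 1/(2\Delta).$$

Now replace a node $i$ with edges $e_1,\dots,e_d$ by a chain of $d$ gadgets. The $k$th gadget has outer edges $s_{k-1}$, $\xi(e_k)$ and $s_k$, and uses $\rho=\rho(e_k)$. Start with $r=1$, and use the $r'$ of each gadget as the $r$ of the next. Since $d\le\Delta$, the value of $r$ never falls below $1/2$.

End both $s_0$ and $s_d$ at new free nodes. Give $s_0$ weight $\nu(i)$ and let $F_i=\{s_0\}$. The other outer edges have weight 1, and $\xi(e)$ is shared by the chains at the two ends of $e$.

Fixing the state of $s_0$ to be $\sigma_i$ amounts to inserting the factor $(1+\sigma_is_0)/2$. Apply (2) $d$ times and then sum over $s_d$. Apart from the weight of $s_0$, the chain contributes a constant times $\prod_k(1+\rho(e_k)\sigma_i\xi(e_k))$. By (1), summing over the $\xi(e)$ gives a constant times $w_{\rm spins}$.

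There are $8\#E+2\#V$ nodes, of which $2\#E+2\#V$ are free. Lemma 1 finishes the proof. ∎

## 5 A lower bound for reductions at low temperature

Call a division of $D\subseteq V$ into two sets *balanced* if each set has at least $n/10$ nodes. Call $D$ *$b$-solid* if $\#D\ge4n/5$ and every balanced division of $D$ has at least $b$ edges of $G$ between its two sets.

**Theorem 2.** *Fix $\Delta\ge1$ and $p\in(0,1)$. There are constants $c,C>0$ for which the following holds. Let $G$ have $n\ge20$ nodes and maximum degree at most $\Delta$, and let $C\ln n\le b\le n$. Suppose that a random set containing each node independently with probability $p$ is $b$-solid with probability at least $1/2$. If every coupling is at least $C(n/b)^3$, then for any fields every coarse reduction has size at least $e^{cb}$.*

The proof compares a perfect matching with label $\emptyset$ to one with label $D$. At low temperature, most of $D$ must lie on a single alternating cycle. Cutting this cycle at two suitable edges produces a matching with two holes, whose label is nearly the heaviest possible for those holes. There are at most $N^2$ pairs of holes, and under random fields each pair has few nearly heaviest patterns. Yet the pattern found reveals $\Omega(b)$ random bits of $D$, so $N$ must be large. Describing a long alternating cycle by a few landmarks is an idea also used in [5].

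**Where to cut a cycle.** Let $h(u,v)$ be the total weight of the perfect matchings of $H-u-v$, divided by $Z$, and set $h(u,u)=0$. Define $h(s,t,u,v)$ in the same way for four holes.

In a nonbipartite graph, matchings with holes can outweigh the perfect matchings by an arbitrary factor. The next lemma finds a place on any cycle where this is under control. It uses the path switching of [12, 14]. A related telescoping of hole ratios along a path appears in [21].

**Lemma 3.** *Let a cycle of $H$ be divided into consecutive paths $P_1,P_2,P_3,P_4$, each with at least one edge. Then for $k=1$ or $k=2$ there are edges $e=\{u,u'\}$ of $P_k$ and $f=\{v,v'\}$ of $P_{k+2}$ with*
$$\lambda(e)\lambda(f)\max\{h(u,v)h(u',v'),\ h(u,v')h(u',v)\}\le4N^2.$$

*Proof.* By continuity it suffices to treat a complete graph with positive weights. Then $h(u,v)>0$ for $u\ne v$.

For distinct nodes $s,t,u,v$, overlay a matching with holes $s,u$ and a matching with holes $t,v$. The alternating path from $s$ ends at $t$, $v$ or $u$. Exchanging the two matchings along this path is injective and preserves the product of their weights. Therefore
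$$h(s,u)h(t,v)\le h(s,v)h(t,u)+h(s,t)h(u,v)+h(s,t,u,v).$$
Adding the edge $e=\{u,v\}$ to a matching shows that $\lambda(e)h(u,v)\le1$ and $\lambda(e)h(s,t,u,v)\le h(s,t)$. By symmetry in $u$ and $v$,
$$|h(s,u)h(t,v)-h(s,v)h(t,u)|\le 2h(s,t)/\lambda(\{u,v\}).\tag{3}$$
This holds for all $s$ and $t$. Indeed, the left side is 0 if $s=t$, and it is $h(s,t)h(u,v)$ if $s$ or $t$ lies in $\{u,v\}$.

Suppose the lemma fails, and put $K=4N^2$. Take $e=\{u,u'\}$ in $P_k$ and $f=\{v,v'\}$ in $P_{k+2}$. By (3), the two numbers
$$\lambda(e)\lambda(f)h(u,v)h(u',v')\quad\text{and}\quad\lambda(e)\lambda(f)h(u,v')h(u',v)$$
differ by at most 2. So both exceed $K-2$, and the smaller is at least $1-2/K$ times the larger.

Multiply these ratios over all pairs of edges from a subpath of $P_k$ and a subpath of $P_{k+2}$. The product telescopes, and it has at most $N^2/4$ factors. With $\kappa=8/7$, this gives
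$$h(s,t)h(s',t')\le\kappa\,h(s,t')h(s',t)\qquad\text{for nodes }s,s'\in P_k,\ \ t,t'\in P_{k+2}.\tag{4}$$

Let $P_k$ run from $a_k$ to $a_{k+1}$, where $a_5=a_1$, and write $h_{jk}=h(a_j,a_k)$. Let $|P_k|$ be its number of edges. Along $P_1$, the ratio $h(a_1,\cdot)/h(a_3,\cdot)$ goes from 0 to $h_{12}/h_{23}$. By (3), its change across an edge $e=\{u,u'\}$ is at most $2h_{13}/[\lambda(e)h(a_3,u)h(a_3,u')]$. So some edge $e=\{u,u'\}$ of $P_1$ satisfies
$$\lambda(e)\,h(a_3,u)h(a_3,u')\,h_{12}\le2|P_1|\,h_{13}h_{23}.$$
The same argument for $h(a_3,\cdot)/h(u,\cdot)$ along $P_3$ gives an edge $f=\{v,v'\}$ with
$$\lambda(f)\,h(u,v)h(u,v')\,h_{34}\le2|P_3|\,h(u,a_3)h(u,a_4).$$
Multiply these two inequalities. Use $4|P_1||P_3|\le N^2$ and the following cases of (4):
$$h(u',v')h(u,a_3)\le\kappa\,h(u',a_3)h(u,v'),\qquad h(u,a_4)h_{23}\le\kappa\,h(u,a_3)h_{24}.$$
The result is
$$\lambda(e)\lambda(f)h(u,v)h(u',v')\,h_{12}h_{34}\le\kappa^2N^2\,h_{13}h_{24}.$$
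Finally, (4) for $P_2$ and $P_4$ gives $h_{13}h_{24}\le\kappa h_{12}h_{34}$. Hence $4N^2-2<\kappa^3N^2<2N^2$, a contradiction. ∎

**Matchings with two holes.** Fix a coarse reduction, and let $W(x)$ be the total weight of the perfect matchings with label $x$. Divide the weights in each $F_i$ by $\nu(i)$, and multiply the weights at one node of $H$ by a suitable constant. After this,
$$e^{-n}\le W(x)\,e^{\operatorname{cut}(x)}\le e^n\qquad\text{for all }x\subseteq V.\tag{5}$$
Let $W_{uv}(S)$ be the total weight of the perfect matchings of $H-u-v$ that have label $S$ and use at most one edge from each $F_i$. For $y\in\mathbb R^V$, write $y(x)=\sum_{i\in x}y(i)$.

**Lemma 4.** *Suppose $n\ge20$, $N\le e^n$, and every coupling is at least $3n/b$. For each $b$-solid set $D$ there is a list $\mathcal S(D)$ of at most $n^2$ sets $S\subseteq D$, each giving a balanced division $(S,D\setminus S)$, with the following property. Whenever*
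$$y(x)\le\operatorname{cut}(x)\ \text{ for all }x,\qquad y(D)=\operatorname{cut}(D),\tag{6}$$
*there are $S\in\mathcal S(D)$ and nodes $u,v$ of $H$ such that $W_{uv}(S)>0$ and*
$$W_{uv}(A)e^{y(A)}\le e^{13n}\,W_{uv}(S)e^{y(S)}\qquad\text{for all }A\subseteq V.\tag{7}$$

*Proof.* Consider pairs $(M,M')$ of perfect matchings with labels $\emptyset$ and $D$, weighted by $\lambda(M)\lambda(M')$. Their total weight is
$$T=W(\emptyset)W(D)\ge e^{-\operatorname{cut}(D)-2n}.$$
The symmetric difference of $M$ and $M'$ consists of alternating cycles, and the labels of these cycles partition $D$. Two kinds of pairs will be discarded.

First discard a pair if some union of its cycles has a label $A$ with $(A,D\setminus A)$ balanced. For fixed $A$, exchange $M$ and $M'$ on the cycles whose labels are nonempty subsets of $A$. This is an injection into the pairs with labels $A$ and $D\setminus A$. Since $D$ is $b$-solid,
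$$\operatorname{cut}(A)+\operatorname{cut}(D\setminus A)\ge\operatorname{cut}(D)+6n.$$
By (5), the pairs discarded because of $A$ have weight at most $W(A)W(D\setminus A)\le e^{-2n}T$. Summing over $A$ gives less than $T/3$.

For the second kind, take a cycle with nonempty label and two edges $e,f$ on it with no common node. Let $Q$ be one of the two paths left when $e$ and $f$ are removed. Delete $e$ and $f$ from the matchings containing them, and exchange the matchings along $Q$. This turns $M$ into $M_1$ and $M'$ into $M_2$.

The two ends of $e$ are now covered by different matchings, and likewise for $f$. Name them $e=\{u,u'\}$ and $f=\{v,v'\}$ so that $M_1$ has holes $u,v$ and $M_2$ has holes $u',v'$. The label of $M_1$ is the label $S$ of $Q$. The label $S'$ of $M_2$ is $D$ with $S$ and the label of $\{e,f\}$ removed. Call $(u,u',v,v',S)$ a *record* of the pair.

The record and $(M_1,M_2)$ determine $(M,M')$. The cycle is the component of $M_1\cup M_2\cup\{e,f\}$ containing $e$. Nothing has changed off the cycle, and on it $M'$ is the alternating class that contains the marked edges. So the pairs having a given record weigh at most
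$$\lambda(e)\lambda(f)\,W_{uv}(S)\,W_{u'v'}(S').\tag{8}$$
Discard every pair that has a record for which (8) is less than $T/(3N^42^n)$. There are at most $N^42^n$ records, so this removes weight at most $T/3$.

Fix a pair that remains. Add up the sizes of the labels of its cycles, one cycle at a time. The running total never lies in $[n/10,\#D-n/10]$, so some cycle has more than $3n/5$ marked edges. Divide this cycle into four paths, each with at least $\lfloor3n/20\rfloor\ge n/10$ marked edges. Let $\mathcal S(D)$ consist of those labels $S$ of subpaths of the cycle for which $(S,D\setminus S)$ is balanced. These are intervals in a cyclic order, so there are at most $n^2$ of them.

Now let $y$ satisfy (6), and multiply the weights in each $F_i$ by $e^{y(i)}$. By (5) and (6), the new total weight of the perfect matchings is
$$Z_y=\sum_xW(x)e^{y(x)}\le2^ne^n.$$
Apply Lemma 3 with the new weights to obtain $e$ and $f$. Form a record $(u,u',v,v',S)$ from these edges. Each of the two paths between $e$ and $f$ contains one of the four paths, so $S\in\mathcal S(D)$. For every $A\subseteq V$, the bound of Lemma 3 implies
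$$W_{uv}(A)e^{y(A)}\cdot\lambda(e)\lambda(f)W_{u'v'}(S')\,e^{y(D)-y(S)}\le4N^2Z_y^2.$$
The quantity (8) is at least $T/(3N^42^n)$, and $Te^{y(D)}\ge e^{-2n}$. Therefore $W_{uv}(S)>0$ and
$$W_{uv}(A)e^{y(A)}\le12N^68^ne^{4n}\,W_{uv}(S)e^{y(S)}.$$
Since $N\le e^n$, the factor in front is at most $e^{13n}$. ∎

**Counting nearly heaviest patterns.** The next lemma says that a random linear term leaves few near maximizers. The proof is a translation argument in the spirit of Ta-Shma's proof of the isolation lemma [23], with the shift of Minty [20].

**Lemma 5.** *Let $\varphi:\{-1,0,1\}^m\to\mathbb R\cup\{-\infty\}$ and $L,\beta>0$, and let $\theta$ be uniform on $[-\beta,\beta]^m$. Call $s$ near optimal if $\varphi(s)+\langle\theta,s\rangle$ is finite and within $L$ of its maximum over $s$. For any $\delta\in(0,1]$, the expected number of near optimal vectors is at most*
$$\exp\!\big(3\delta m+2L/(\delta^2\beta)\big).$$

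*Proof.* Let $B_s$ be the set of $\theta$ for which $s$ is near optimal. The translates $B_s+\delta\beta s$ all lie in a cube whose volume is $(1+\delta)^m$ times that of $[-\beta,\beta]^m$.

Suppose $\theta+\delta\beta s=\theta'+\delta\beta s'$ with $\theta\in B_s$ and $\theta'\in B_{s'}$. Adding the two inequalities for near optimality gives $\langle\theta-\theta',s-s'\rangle\ge-2L$. Hence $\|s-s'\|_2^2\le\ell$, where $\ell=2L/(\delta\beta)$. So the number of translates containing any one point is at most
$$\sum_{j\le\ell}\binom mj2^j\le\delta^{-\ell}(1+2\delta)^m\le e^{\ell/\delta+2\delta m}.$$
Summing the volumes of the $B_s$ gives the claim. ∎

**Proof of Theorem 2.** Assume $N\le e^n$, since otherwise there is nothing to prove. Set
$$k=\frac{b}{8\Delta^34^\Delta},\qquad q=\frac{p^2}{p^2+(1-p)^2},\qquad\eta=\min\{1,\ln(1/q)\},\qquad\delta=\frac{\eta k}{12n},$$
and let $\beta=C(n/b)^3$. Choose $C$ so large that the hypotheses imply
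$$\beta\ge3n/b,\qquad\beta\ge9\delta^{-3},\qquad n^2e^{-k/4}\le1/2,\qquad\eta k\ge8\ln2.$$

Let $D$ be the random set in the statement. Independently, let $Y$ be a uniformly random subset of $V$. Let $I$ be the set of edges of $G$ whose ends lie in $Y$ and have no other neighbors in $Y$. Distinct edges of $I$ share no node, and no edge of $G$ joins them. Let $R\subseteq I$ consist of the edges with both ends in $D$ or both ends outside $D$, and let $V_R$ be the set of their ends. Put
$$\omega=(Y,\ R,\ D\setminus V_R).$$
Given $\omega$, the edges of $R$ lie inside $D$ independently, each with probability $q$.

Next construct $y$. Give level 2 to the nodes of $D\setminus V_R$, level 1 to those of $V_R$, and level 0 to the rest. Starting from zero, let each edge $e$ between different levels add $\beta(e)$ at its higher end and subtract $\beta(e)$ at its lower end. Call the resulting vector $y_0$. It depends only on $\omega$.

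Name the ends of each edge $e^+$ and $e^-$ in a fixed way. For $A\subseteq V$ and $e\in R$, let $\nabla A(e)=\mathbf 1(e^+\in A)-\mathbf 1(e^-\in A)$. Draw $\theta$ uniformly from $[-\beta,\beta]^R$, independently of $D$ given $\omega$, and define $y$ by
$$y(A)=y_0(A)+\langle\theta,\nabla A\rangle.$$
An edge $e$ contributes to $y(x)$ only if it has exactly one end in $x$, and then it contributes at most $\beta(e)$. An edge leaving $D$ cannot have both ends in $V_R$, so it goes down in level and contributes exactly $\beta(e)$ to $y(D)$. Thus (6) always holds.

For nodes $u,v$ of $H$, define
$$\varphi_{uv}(s)=\max\{\ln W_{uv}(A)+y_0(A):\nabla A=s\},$$
where the maximum of the empty set is $-\infty$. These functions depend only on $\omega$. Let $\mathcal E$ be the event that, for some $u,v$, some vector that is near optimal for $\varphi_{uv}$ with $L=13n$ has at least $k$ nonzero entries, all of them on edges inside $D$.

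To bound $\mathbb P(\mathcal E)$ from below, condition on a $b$-solid $D$ and fix $S\in\mathcal S(D)$. At least $b$ edges join $S$ to $D\setminus S$. Each belongs to $I$ with probability at least $4^{-\Delta}$, and this event depends on at most $2\Delta$ nodes. Each node affects at most $2\Delta^2$ edges. So at least $b/(4\Delta^3)$ of these edges can be chosen whose events are independent.

By the Chernoff bound, at least $k$ of them lie in $I$, and hence in $R$, except with probability $e^{-k/4}$. With probability at least $1/2$, this happens for all $S\in\mathcal S(D)$ at once. In that case take $S,u,v$ from Lemma 4. By (7), $\nabla S$ is near optimal for $\varphi_{uv}$, and it has at least $k$ nonzero entries. Every edge where it is nonzero has an end in $S\subseteq D$, and so lies inside $D$. Therefore $\mathbb P(\mathcal E)\ge1/4$.

To bound $\mathbb P(\mathcal E)$ from above, condition on $\omega$. By Lemma 5, the expected number of near optimal vectors for each pair $u,v$ is at most
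$$\exp\!\big(3\delta n+26n/(\delta^2\beta)\big)\le e^{6\delta n}=e^{\eta k/2}.$$
Which vectors these are depends only on $\omega$ and $\theta$. Given both, any $k$ or more prescribed edges of $R$ all lie inside $D$ with probability at most $q^k\le e^{-\eta k}$. Hence $\mathbb P(\mathcal E)\le N^2e^{-\eta k/2}$.

Together the two bounds give $N\ge\frac12e^{\eta k/4}\ge e^{\eta k/8}$, which proves the theorem. ∎

## 6 Consequences of the lower bound

Every reduction has $N\ge2$, so small graphs can be handled below by decreasing the constant $c$.

**Expanders.** Call $G$ an *$\alpha$-expander* if at least $\alpha\#S$ edges leave every set $S$ of at most $n/2$ nodes.

**Theorem 3.** *Fix $\Delta$ and $\alpha\in(0,1]$. There are $\beta_0,c>0$ such that, on any $\alpha$-expander with $n$ nodes, maximum degree at most $\Delta$ and all couplings at least $\beta_0$, every coarse reduction has size at least $e^{cn}$.*

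*Proof.* Take $p=1-\alpha/(40\Delta)$. By Markov's inequality, with probability at least $1/2$ the random set $D$ omits at most $\alpha n/(20\Delta)$ nodes. In that case consider a balanced division of $D$. At least $\alpha n/10$ edges leave its smaller set, and at most $\alpha n/20$ of them go to $V\setminus D$. So $D$ is $b$-solid for $b=\alpha n/20$, and Theorem 2 applies. ∎

By Lemma 2 this is tight up to the value of $c$. On a family of cubic expanders with a common coupling $\beta$, the smallest exact reduction therefore has linear size for $\beta\le18^{-4}$ and exponential size for $\beta\ge\beta_0$. It remains open whether a single threshold separates the two regimes.

**Independent sets and monotone projections.** A polynomial in variables $t_i$ is a *monotone projection* of the hafnian if it results from replacing each matrix entry by a nonnegative constant or a single variable. Suppose $\sum_xw(x)\prod_{i\in x}t_i$ is such a projection. Let $F_i$ be the entries replaced by $t_i$, and give them weight 1. This is an exact reduction for the weight function $w$. So Theorem 3 is also a lower bound for monotone projections of the hafnian, and hence of the permanent. The same holds for the following result.

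**Theorem 4.** *Let $G'$ be the bipartite graph obtained by subdividing each edge of a cubic $\alpha$-expander $G$ on $n$ nodes once. Every exact reduction for the uniform distribution on the independent sets of $G'$ has size at least $e^{cn}$, where $c>0$ depends only on $\alpha$.*

*Proof.* Multiply the weights of the edges marked for subdividing nodes by $e^{2\beta_0}-1$, and then remove those marks. The remaining label $x\subseteq V$ has probability proportional to $e^{2\beta_0m(x)}$, where $m(x)$ counts the edges of $G$ with no end in $x$. This is the spins world on $G$ with couplings $\beta_0$ and fields $e^{-3\beta_0}$. Apply Theorem 3. ∎

Thus no reduction of this form gives a subexponential algorithm for #BIS, however quickly matchings can be sampled. The theorem places no limit on other algorithms, such as that of [18].

**Lattices and treewidth.** Let $\operatorname{size}(G)$ be the least $N$ such that every choice of couplings and fields on $G$ has an exact reduction of size at most $N$.

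**Theorem 5.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *On the $g\times g$ lattice with all couplings at least $Cg^3$, every coarse reduction has size at least $e^{cg}$.*
2. *If $G$ has $n\ge2$ nodes and treewidth $t\ge1$, then $c\,t^{1/10}\le\ln\operatorname{size}(G)\le C\,t\ln n$.*

*Proof.* Part 1 is Theorem 2 with $n=g^2$ and $b=g/40$. Lemma 6 in the appendix verifies the hypothesis.

The upper bound in part 2 follows from Lemma 2, since the pathwidth is $O(t\log n)$ [17].

For the lower bound, there is a function $f(g)=O(g^9\operatorname{polylog}g)$ such that treewidth at least $f(g)$ forces the $g\times g$ lattice as a minor [3]. So $G$ has such a minor with $g=\Omega(t^{1/10})$. Set all fields to 1. Put a coupling as in part 1 on one edge of $G$ for each lattice edge. Put coupling $\beta'$ on the edges inside the branch sets of the minor, and 0 on all other edges.

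Choose one node from each branch set. As $\beta'\to\infty$, the distribution of their spins converges to the spins world on the lattice. For large finite $\beta'$, removing all other marks therefore turns an exact reduction for $G$ into a coarse reduction for the lattice. Part 1 now applies. ∎

The lattice has pathwidth at most $g$, so part 1 is tight up to the constant in the exponent. Whether a superpolynomial lower bound holds on the lattice at a fixed temperature is not settled here.

## 7 Appendix

The following percolation estimate is of a standard kind (see [15]).

**Lemma 6.** *Let $D$ contain each node of the $g\times g$ lattice independently with probability $1-32^{-40}$. For large $g$, the set $D$ is $(g/40)$-solid with probability at least $1/2$.*

*Proof.* Suppose $D$ contains fewer than $39g/40$ disjoint paths from the left side to the right. By Menger's theorem, fewer than $39g/40$ nodes of $D$ meet all such paths in $D$. By planar duality, these nodes together with $V\setminus D$ contain a path from top to bottom, with diagonal steps allowed. That path has $\ell\ge g$ nodes, and at least $\ell/40$ of them lie outside $D$. The probability that such a path exists is at most
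$$\sum_{\ell\ge g}g\,8^\ell\,2^\ell\,32^{-\ell}=2g\,2^{-g}.$$

So for large $g$, with probability at least $1/2$, the set $D$ contains at least $39g/40$ disjoint crossings in each of the two directions. In particular, $\#D\ge39n/40$, where $n=g^2$.

Divide such a $D$ into two sets with fewer than $g/40$ edges between them. Then more than $38g/40$ of the horizontal crossings, and at least one vertical crossing, each lie within a single set. Every horizontal crossing meets every vertical one, so all of these lie in the same set. That set has more than $19n/20$ nodes, and so the division is not balanced. ∎
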